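\documentclass[a4paper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{From Positive Secrecy Rates to the Shannon Capacity Region: A Short Proof for the Multiple Access Wiretap Channel with Per-Slot Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users send independent uniform messages, slot after slot, over a discrete memoryless multiple access wiretap channel. The message pair of each single slot must stay secret from all that the eavesdropper receives. We give a short proof of the theorem of Shah and Sharma that, after finitely many initial slots, this requirement costs no rate. The theorem needs a hypothesis that they leave implicit: each user can attain some positive secrecy rate. In our proof each user sends one key and reuses it forever, and the leakage analysis is a single entropy identity.
\end{abstract}

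\section{Introduction}
In a multiple access wiretap channel (MAC-WT), two users transmit to a receiver, Bob, while an eavesdropper, Eve, listens. Without Eve this is the multiple access channel (MAC), whose capacity region was found by Ahlswede \cite{ahlswede} and Liao \cite{liao}. Hiding all messages jointly from Eve generally lowers the rates, both for one user \cite{wyner}, \cite{ck} and for several \cite{ty}, \cite{ckv}.

The loss can be avoided if the parts of the data need only be hidden one at a time. For a single user this idea goes back to Carleial and Hellman \cite{ch}. Kobayashi, Yamamoto and Ogawa \cite{kyo} developed it into secure multiplex coding, where independent messages serve as randomness for one another. Shah, Parameswaran and Sharma \cite{sps} obtained a slotted version by using earlier messages as one-time pads \cite{shannon} for later ones.

Shah and Sharma \cite[Theorem 2]{ss} carried the slotted version to the MAC-WT. Their theorem says that the whole MAC capacity region is attainable when the message pair of each slot is kept secret. Their scheme splits each slot into a wiretap-coded part and a part padded with the preceding message, and raises the rates gradually. Since the keys form a chain, the leakage is bounded by a long induction over the slots. The extended paper \cite{ss2} keeps this argument, and adds key buffers to protect several consecutive slots jointly. We know of no other proof.

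In this paper we remove the chain. Each user sends a key once, by a single-user wiretap code, and adds that same key to every later message. The resulting ciphertexts are jointly independent of the keys. Hence Eve knows no more about any one message pair than she knew about the keys at the start. No slot splitting, rate recursion, induction or multiuser secrecy theorem is needed. The same argument gives strong secrecy, with error and leakage bounds that are uniform in time.

The ingredients are old. Messages mask one another as in \cite{ch}, \cite{kyo}. A pad is delivered by a wiretap code as in \cite{sps}, \cite{ss}. While one user sends its key, the other may send noise, which is the cooperative jamming of Tekin and Yener \cite{ty}. Our contribution is the arrangement that makes the proof short.

The theorem is printed in \cite{ss} without a hypothesis, and in that form it is false: if Eve and Bob receive the same output, nothing can be hidden. The proof there starts from a code that gives both users positive secrecy rates. We prove the theorem under this assumption. We also determine the region when the assumption fails, so the result covers every channel for which the printed statement is true.

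Section II describes the channel and states the two classical coding theorems that we use. Section III contains the theorem and its proof, and Section IV concludes. The Appendix verifies a single-letter test for the hypothesis, which the main proof does not use.

\section{Multiple Access Wiretap Channel}
The channel $p(y,z|x_1,x_2)$ is memoryless and has finite alphabets. User $i$ sends $X_i$, Bob receives $Y$ and Eve receives $Z$. The users have independent private randomness. There is no feedback and no key shared in advance. We write $\bar i$ for the user other than $i$, and take logarithms to base 2.

Let $\mathcal R$ be the closed convex hull of the nonnegative pairs $(R_1,R_2)$ such that
\begin{gather}
R_1\le I(X_1;Y|X_2),\qquad R_2\le I(X_2;Y|X_1),\nonumber\\
R_1+R_2\le I(X_1,X_2;Y)\label{mac}
\end{gather}
for some independent $X_1,X_2$. The only coding results we import are the MAC theorem \cite{ahlswede}, \cite{liao} (see \cite[Ch.~4]{egk}) and the single-user wiretap theorem \cite{wyner}, \cite{ck} in its strong form \cite{csiszar}, \cite{mw}.

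\textit{Theorem 1}: (a) If $(R_1,R_2)\in\theta\mathcal R$ with $0<\theta<1$, there are deterministic MAC codes of length $n$, with $\lceil 2^{nR_i}\rceil$ messages for user $i$, whose average error probability tends to $0$ as $n\to\infty$. Conversely, if deterministic codes of lengths tending to infinity have rates at least $R_1,R_2\ge0$ and vanishing average error probability, then $(R_1,R_2)\in\mathcal R$.

(b) Let $p(y,z|v)$ be a discrete memoryless channel, and let $0<r<I(V;Y)-I(V;Z)$ for some input $V$. For every $\epsilon>0$, all large $t$ and every $M\le 2^{tr}$, there is a stochastic code of length $t$ for a message $K$ uniform on $M$ values, with error probability at most $\epsilon$ and $I(K;Z^t)\le\epsilon$.\footnote{This is usually stated for one message set of size at least $2^{tr}$. To pass to $M$ messages, keep those $w$ for which $P(\mathrm{error}\,|\,w)+D(P_{Z^t|w}\|P_{Z^t})$ is smallest. The sum of the error probability and the leakage cannot increase.}~$\square$

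\textit{Definition}: User $i$ has an \emph{advantage} if, for some $m\ge1$, there are channel inputs $X_1^m,X_2^m$ and a finite-valued $V$, with $(V,X_i^m)$ independent of $X_{\bar i}^m$, such that the resulting outputs satisfy
\begin{equation}
I(V;Y^m)>I(V;Z^m).\label{adv}
\end{equation}

This says exactly that user $i$ can attain a positive secrecy rate in the ordinary sense, as the next two facts show.

(F1) \emph{If user $i$ has an advantage, there is $r_i>0$ with the following property. For every $\epsilon>0$ and all large $T$, the user can send a uniform message with at most $2^{Tr_i}$ values in $T$ channel uses, with error probability and leakage at most $\epsilon$.}

Indeed, let user $\bar i$ send independent copies of $X_{\bar i}^m$, and let user $i$ generate its input from $v$ according to $p(x_i^m|v)$. Blocks of $m$ uses then form a memoryless channel from $V$ to $(Y^m,Z^m)$. Apply Theorem 1(b), take $0<r_i<r/m$, and fill any leftover uses with fixed symbols.

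(F2) \emph{Suppose that codes of lengths $m\to\infty$ carry a uniform message $V$ of user $i$ at rate at least $\rho>0$, with vanishing error probability and $I(V;Z^m)=o(m)$. Then user $i$ has an advantage.}

Indeed, Fano's inequality gives $I(V;Y^m)\ge m\rho-o(m)$, so (\ref{adv}) holds for large $m$.

\section{Enhancing the Secrecy-Rate Region by Reusing a Key}
Time is divided into slots of $n$ channel uses. In slot $k$ the users are given the message pair $W_k=(W_k^{(1)},W_k^{(2)})$, and Eve receives the block $\mathbf Z_k$. All messages are independent and uniform on their message sets. Each user encodes from its private randomness and its own messages so far. At the end of slot $k$, Bob forms an estimate $\widehat W_k$ from all that he has received.

\textit{Definition}: A nonnegative pair $(R_1,R_2)$ is \emph{achievable with per-slot secrecy} if there is an integer $L$ with the following property. For every $\epsilon>0$ and all large $n$, there is a scheme in which $W_k^{(i)}$ takes at least $2^{nR_i}$ values whenever $k>L$, and
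\begin{align}
P(\widehat W_k\ne W_k)&\le\epsilon &&\text{for all }k,\label{err}\\
I(W_l;\mathbf Z_1,\dots,\mathbf Z_k)&\le n\epsilon &&\text{for all }l\le k.\label{leak}
\end{align}
The \emph{secrecy-rate region} is the closure of the set of such pairs.

Condition (\ref{leak}) is the criterion of \cite{ss}, where the bound is written as $2n_1\epsilon$ with $n_1$ a fixed fraction of $n$. The first $L$ slots correspond to the slots in which the rates of \cite{ss} are still rising.

\textit{Theorem 2}: If both users have an advantage, the secrecy-rate region is the MAC capacity region $\mathcal R$. For an arbitrary channel it is
\begin{equation}
\{(R_1,R_2)\in\mathcal R:\ R_i=0\text{ if user $i$ has no advantage}\}.\label{region}
\end{equation}
Both statements also hold under strong secrecy, that is, with $\epsilon$ in place of $n\epsilon$ in (\ref{leak}).

\textit{Proof}: Let $(R_1,R_2)$ be $\theta$ times a point of (\ref{region}), where $0<\theta<1$. Such pairs are dense in (\ref{region}). Put $M_i=\lceil2^{nR_i}\rceil$ and $G=\mathbb Z_{M_1}\times\mathbb Z_{M_2}$, and let $n$ be large.

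User $i$ draws a uniform key $K^{(i)}\in\mathbb Z_{M_i}$. If $R_i>0$, fix an integer $L_i>R_i/r_i$. If $R_i=0$, the key is constant and we put $L_i=0$. By (F1), user 1 sends its key in the first $L_1$ slots and user 2 sends its key in the next $L_2$ slots, each with error probability and leakage at most $\epsilon/3$. These $L=L_1+L_2$ slots carry no messages.

Write $K=(K^{(1)},K^{(2)})$, let $\widehat K$ be Bob's estimate of it, and let $E=(\mathbf Z_1,\dots,\mathbf Z_L)$. The two transmissions use independent randomness, so their leakages add and
\begin{equation}
I(K;E)\le\epsilon.\label{key}
\end{equation}

In every slot $k>L$ the message pair $W_k$ is uniform on $G$, and the users send
\begin{equation}
C_k=W_k+K.\label{pad}
\end{equation}
Each user computes its own coordinate of $C_k$ and encodes it with a fixed MAC code from Theorem 1(a), of error probability at most $\epsilon/3$. Bob decodes $C_k$, which is uniform on $G$, and subtracts $\widehat K$. The union bound gives (\ref{err}).

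\textit{Leakage Rate Analysis}: Let $L<l\le k$. Reveal the ciphertexts to Eve, so that she holds $E$ and
\[
S=(C_j,\mathbf Z_j)_{L<j\le k}.
\]
Given any value of $(K,E)$, the $C_j$ are independent and uniform on $G$, and each $\mathbf Z_j$ is produced from $C_j$ by the fixed code and the channel. Thus $S$ is independent of $(K,E)$. Moreover, given $S$, the variables $W_l=C_l-K$ and $K$ determine each other. Therefore
\begin{equation}
H(W_l|E,S)=H(K|E,S)=H(K|E).\label{identity}
\end{equation}
Since $H(W_l)=H(K)=\log|G|$, we obtain
\[
I(W_l;\mathbf Z_1,\dots,\mathbf Z_k)\le I(W_l;E,S)=I(K;E)\le\epsilon .
\]
This proves achievability, with strong secrecy.

\textit{Converse}: Let $(R_1,R_2)$ be achievable, and take schemes with $n\to\infty$ and $\epsilon\to0$. For fixed $k>L$, the first $k$ slots form a MAC code for $(W_{L+1},\dots,W_k)$, with rates at least $(1-L/k)R_i$ and error probability at most $k\epsilon$. Fixing the private randomness and the first $L$ message pairs at their best values makes this code deterministic. By Theorem 1(a), $(1-L/k)(R_1,R_2)\in\mathcal R$. Letting $k\to\infty$ gives $(R_1,R_2)\in\mathcal R$. Finally, if $R_i>0$, then (F2) with $V=W_{L+1}^{(i)}$ and $m=(L+1)n$ shows that user $i$ has an advantage.~$\square$

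\subsection{A note about the hypothesis}
By (F2), any wiretap codes of positive rates with which the scheme of \cite{ss} can start give both users an advantage. The hypothesis can also be checked by the following sufficient condition.

\textit{Lemma 1}: Both users have an advantage if some independent $X_1,X_2$ satisfy
\begin{align}
I(X_i;Y|X_{\bar i})&>I(X_i;Z),\qquad i=1,2,\label{single}\\
I(X_1,X_2;Y)&>I(X_1,X_2;Z).\label{sum}
\end{align}

\textit{Proof}: This is proved in the Appendix.~$\square$

These inequalities say that the standard joint-secrecy region for the inputs $X_1,X_2$ (see \cite[Theorem 7]{ckv}) contains a pair of positive rates. In \cite[Theorem 1]{ss} that region is quoted with $I(X_1;Z)+I(X_2;Z)$ in place of $I(X_1,X_2;Z)$. The quoted version cannot serve as a hypothesis. For $Y=Z=X_1\oplus X_2$ with uniform input bits, all three of its rate bounds equal $1$, yet neither user has an advantage.

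\subsection{A note about several consecutive slots}
Theorem 2 remains true if, for a fixed $N$, the messages of any $N$ consecutive slots must be jointly secret. This strengthening was announced in \cite{ss} and treated with key buffers in \cite{ss2}.

To see it, use the first $NL$ slots to send a uniform key $K=(K_0,\dots,K_{N-1})\in G^N$ as before, and replace (\ref{pad}) by
\[
C_k=W_k+K_{k\bmod N}.
\]
Define $E$ and $S$ with $NL$ in place of $L$. Again $S$ is independent of $(K,E)$. For $NL<l\le k-N+1$, the tuple $(W_l,\dots,W_{l+N-1})$ and the key $K$ determine each other given $S$. So (\ref{identity}) holds for this tuple, and
\[
I(W_l,\dots,W_{l+N-1};\mathbf Z_1,\dots,\mathbf Z_k)\le I(K;E)\le\epsilon .
\]
A window that meets the first $NL$ slots contains only messages of the window with $l=NL+1$, so it obeys the same bound. The converse is unchanged.

\section{Conclusions}
When each user can attain a positive secrecy rate, one reused key per user achieves the MAC capacity region with strong per-slot secrecy. A user who cannot attain a positive secrecy rate in the ordinary sense has rate zero under the per-slot criterion as well.

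The proof also shows the limits of this criterion. The guarantee relies on the messages being independent and uniform, and relations between slots are not protected. Under (\ref{pad}) Eve may learn $W_l-W_j$, just as in \cite{ss} she may learn the XOR of a message with the earlier message that pads it.

\appendix
\subsection*{Proof of Lemma 1}
By the chain rule, (\ref{sum}) implies that $I(X_1;Y)>I(X_1;Z)$ or $I(X_2;Y|X_1)>I(X_2;Z|X_1)$. In the first case user 1 has an advantage with $m=1$. In the second case user 2 has one, with $X_1$ fixed at a suitable symbol. The hypotheses are symmetric, so we may assume that user 1 has an advantage. It will help user 2 by jamming with a sequence that it has first told Bob in secret.

By (\ref{single}) and continuity, we may perturb $p_{X_1}$ to have rational probabilities while keeping
\[
\delta=I(X_2;Y|X_1)-I(X_2;Z)>0.
\]
Then $X_1=\phi(U)$ for some function $\phi$ and some $U$ uniform on a finite set $\mathcal U$.

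First, user 1 sends a uniform $U^t\in\mathcal U^t$ by (F1), with error probability and leakage at most $\epsilon$. Call the outputs $Y'$ and $Z'$. In $t$ further channel uses, user 1 sends $\phi(U_1),\dots,\phi(U_t)$ and user 2 sends a fresh i.i.d.\ sequence $V=X_2^t$. Call these outputs $Y^t$ and $Z^t$. Over the two phases, $V$ and the inputs of user 2 are jointly independent of the inputs of user 1.

By Fano's inequality,
\begin{align*}
I(V;Y',Y^t)&\ge I(V;U^t,Y^t)-H(U^t|Y')\\
&\ge tI(X_2;Y|X_1)-1-\epsilon t\log|\mathcal U|.
\end{align*}
Since $Z'$ and $(V,Z^t)$ are independent given $U^t$,
\begin{align*}
I(V;Z',Z^t)&\le I(V;Z^t)+I(V,Z^t;Z')\\
&\le tI(X_2;Z)+I(U^t;Z')\\
&\le tI(X_2;Z)+\epsilon.
\end{align*}
The difference is at least $t(\delta-\epsilon\log|\mathcal U|)-1-\epsilon$. This is positive for small $\epsilon$ and large $t$, so user 2 has an advantage.~$\square$

\end{document}
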